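# Missing events: what a variance threshold does to hierarchical Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gravitational-wave population analyses commonly discard hyperparameters at which the estimated variance of the Monte Carlo log-likelihood exceeds a threshold. One might expect this to be harmless whenever the true population passes the threshold. We show that it is not. For a weak model with $B$ bins, the threshold displaces the posterior by an amount equivalent to order $B$ events, and we find the exact limiting displacement for a broad class of detectors. With $N$ observations, the predicted number of detections is then too low by order $B/\sqrt N$ standard deviations. This happens even if the true population passes by a wide margin and the Monte Carlo error statistic is arbitrarily small. Smoothing the threshold does not help. With more bins than events, the inferred rate converges to a wrong value that we give in closed form. We also derive an exact sum rule that detects the effect in post-processing.

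## I. Introduction and summary of results

The likelihood of a gravitational-wave population is usually estimated by reweighting single-event posterior samples and simulated signals, called injections. The estimate is noisy, and its requirements have been studied in Refs. [1–4]. Talbot and Golomb [4] proposed discarding every population whose estimated log-likelihood variance exceeds a threshold. Heinzel and Vitale [1] introduced an error statistic $\hat E$ for the information lost to Monte Carlo noise and showed that a threshold bounds it. They also argued that thresholds matter most for weak models, meaning those with many free parameters.

That bound concerns the region that is kept. We ask what the threshold itself does to well-measured quantities *when the true population lies inside that region*.

The answer comes from the parameters that the data cannot resolve. They fill the allowed region and press against its boundary. A population with lower variance leaves them more room, so the posterior gives up goodness of fit to gain prior volume. Our results are as follows.

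1. **A sum rule.** In any rate-explicit analysis, the shortfall in the predicted number of detections is given exactly by the posterior density at the threshold (Proposition 1).
2. **The displacement is proportional to the number of bins.** For a histogram with $B$ bins we determine the limiting difference between observed and predicted counts throughout parameter space (Theorem 1). The result applies to the actual Monte Carlo estimator, with both sources of noise, in both the rate-explicit and the rate-marginalized form.
3. **Tapers do not help.** Every decreasing penalty that brings the variance to the same value causes the same displacement (Corollary 2).
4. **With more bins than events, the in��ference is inconsistent.** The inferred rate is too low by an explicit constant factor (Theorem 2).

It is known that a threshold removes part of the prior, and Ref. [1] shows it narrowing the range of spin distributions explored. Recent analyses use hard thresholds [5] or tapers [6, 7], and density estimators have been proposed to lower the variance [8]. We have found no earlier determination of the bias when the true population is retained.

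Our proof uses two classical ideas, Gibbs conditioning [9] and the virial identity of statistical mechanics. For a flat Dirichlet prior, the local law in Eq. (7) is the one that Chatterjee [10] obtained on the intersection of a simplex and a sphere. The bias that an *untruncated* histogram prior can cause in well-measured quantities was studied by Castillo and Rousseau [11]. It appears as a separate term in Theorem 1.

Section II defines the analysis and Sec. III gives the sum rule. Section IV treats weak models, and we conclude in Sec. V. The longer proofs are in the appendices.

## II. Population analysis with a variance threshold

Let $\varrho(\theta)$ be the expected number of sources per unit source parameter $\theta$, and let $\eta(\theta)$ be the detection probability. The predicted number of detections is $\mu=\int\eta\varrho$. We have $N$ events, with $N_{\rm PE}$ independent parameter estimation (PE) samples $\theta_{ij}$ for each, and $N_{\rm inj}$ independent injections $\theta_j$. For a function $h$, put

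$$
\hat I_i[h]=\frac1{N_{\rm PE}}\sum_j\frac{h(\theta_{ij})}{\pi(\theta_{ij}|{\rm PE})},\qquad
\hat\mu[h]=\frac1{N_{\rm inj}}\sum_{j\ {\rm found}}\frac{h(\theta_j)}{p(\theta_j|{\rm draw})}.
$$

We omit the argument when $h=\varrho$. The likelihood estimator and its estimated log-variance are

$$
\hat{\mathcal L}=e^{-\hat\mu}\prod_i\hat I_i,\qquad
\hat\sigma^2=\sum_i\frac{\hat{\mathbb V}[\hat I_i]}{\hat I_i^2}+\hat\sigma^2_{\rm inj},\tag{1}
$$

where $\hat{\mathbb V}$ is the usual unbiased estimate of the variance of a sample mean.

Throughout, the overall amplitude of $\varrho$ has a log-uniform prior, independent of its shape. Two conventions are in use [1].

- *Rate-explicit:* $\hat\sigma^2_{\rm inj}=\hat{\mathbb V}[\hat\mu]$.
- *Rate-marginalized:* $\hat\sigma^2_{\rm inj}=N^2\hat{\mathbb V}[\hat\mu]/\hat\mu^2$. This does not involve the amplitude, and integrating the amplitude out gives the usual rate-marginalized analysis.

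We write $\hat p_t$ for the posterior computed from $\hat{\mathcal L}$ and restricted to $\hat\sigma^2\le t$. A *taper* replaces this restriction by a bounded, nonincreasing, left-continuous factor $T(\hat\sigma^2)\ge0$.

To describe where a population misfits the catalog, define the *residual* in the direction $v(\theta)$,

$$
\hat{\mathcal R}[v]=\frac{d}{d\tau}\ln\hat{\mathcal L}(\varrho e^{\tau v})\Big|_{\tau=0}
=\sum_i\frac{\hat I_i[v\varrho]}{\hat I_i[\varrho]}-\hat\mu[v\varrho].\tag{2}
$$

This is the observed count minus the predicted count, both weighted by $v$. In particular, $\hat{\mathcal R}[1]=N-\hat\mu$. Counting noise in a residual is of order $\sqrt N$.

## III. A sum rule for the predicted number of detections

The following holds for any population model and any fixed set of samples. We assume only that the posteriors are proper and that $\hat{\mathbb V}[\hat\mu]>0$. The symbol $\mathbb E$ denotes a posterior average.

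**Proposition 1.** *Use the rate-explicit convention. Without a threshold, $\hat\mu$ has the ${\rm Gamma}(N,1)$ distribution. With a positive differentiable taper,*

$$
N-\mathbb E\hat\mu=-2\,\mathbb E\big[\hat\sigma^2_{\rm inj}\,(\ln T)'(\hat\sigma^2)\big].\tag{3}
$$

*With a hard threshold,*

$$
N-\mathbb E\hat\mu=2P\;\mathbb E\big[\hat\sigma^2_{\rm inj}\,\big|\,\hat\sigma^2=t\big],\tag{4}
$$

*where $P$ is the posterior density of $\hat\sigma^2$ at $t$. In both cases, the Kullback–Leibler divergence of the law of $\hat\mu$ from ${\rm Gamma}(N,1)$ is at least*

$$
\frac{(N-\mathbb E\hat\mu)^2}{2N\ln2}\ \text{bits}.\tag{5}
$$

*Proof.* Fix the shape and use $m=\hat\mu$ as the amplitude. Its density is proportional to $m^{N-1}e^{-m}T(\hat\sigma^2)$, and $m\,\partial_m\hat\sigma^2=2\hat\sigma^2_{\rm inj}$. Since $(N-m)m^{N-1}e^{-m}=(m^Ne^{-m})'$, integrating by parts and averaging over shapes gives Eq. (3).

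For a hard threshold reached at $m_*$, the same integral equals $m_*^Ne^{-m_*}$. This is $2\hat\sigma^2_{\rm inj}$ times the unnormalized density of $\hat\sigma^2$ there, which gives Eq. (4).

Finally, for $z\ge0$ the variational formula for relative entropy bounds the divergence in nats from below by

$$-z\,\mathbb E\hat\mu+N\ln(1+z)\ge z(N-\mathbb E\hat\mu)-Nz^2/2 .$$

Optimizing over $z$ gives Eq. (5). ∎

Equation (5) can be computed from the hyperposterior samples alone. We next show how large it becomes.

## IV. Weak models

### A. Setting

**The detector.** Let $\theta\in[0,1]^D$, with uniform PE prior and injection distribution. The true population has shape $f$, normalized so that $\int\eta f=1$. The data $d_i$ are independent draws from its detected distribution, and $\mathbb E_d$ averages over one such draw. Write $q_d(\theta)$ for the PE posterior. We assume that:

- $f$ and $\eta$ are positive and Lipschitz;
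- the $q_d$ are uniformly Lipschitz and uniformly bounded away from zero;
- the population is identifiable, meaning that no nonzero finite signed measure integrates almost every $q_d$ to zero.

Gaussian noise of any width with a bounded detection window is an example.

**The model.** Like the weak model of Ref. [1], ours is a base distribution multiplied by random scatter. Divide each axis into the same even number of equal parts, giving $B$ bins with centers $\theta_k$. In bin $k$ set

$$
\varrho=\mathcal A\,b(\theta_k)\,u_k,\qquad u\sim{\rm Dirichlet}(a,\dots,a),
$$

where $\mathcal A$ is log-uniform, $b$ is positive and Lipschitz, and $a>0$ is fixed. Directions $v$ are evaluated at bin centers.

**The samples.** A fixed threshold requires $N_{\rm PE}\gtrsim N$ and $N_{\rm inj}\gtrsim N^2$. We therefore take

$$
N/N_{\rm PE}\to\alpha_{\rm PE}\ge0,\qquad N^2/N_{\rm inj}\to\alpha_{\rm inj}>0,\qquad\alpha=\alpha_{\rm PE}+\alpha_{\rm inj}.
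$$

For a population $\varrho/N$ with local mean $g$ and local mean square $h$, the limiting form of Eq. (1) is

$$
\Sigma(g,h)=\alpha_{\rm PE}\Big(\mathbb E_d\frac{\int q_dh}{(\int q_dg)^2}-1\Big)+\alpha_{\rm inj}\Big(\int\eta h-\big({\textstyle\int}\eta g\big)^2\Big).
$$

In the rate-marginalized convention, the second term is divided by $(\int\eta g)^2$. In either case $\Sigma(f,f^2r)=\int Wr-\alpha$, where

$$
W(\theta)=f(\theta)^2\Big[\alpha_{\rm PE}\,\mathbb E_d\frac{q_d(\theta)}{(\int q_df)^2}+\alpha_{\rm inj}\,\eta(\theta)\Big].
$$

Two values matter:

$$
\sigma_0^2=\int W-\alpha,\qquad\sigma_{\rm free}^2=\Big(1+\frac1a\Big)\int W-\alpha.\tag{6}
$$

The first is the variance at the true population. The second is the variance when the true population carries the bin-to-bin scatter typical of the prior. Since $\sigma^2_{\rm free}\ge(1+1/a)\sigma_0^2$, the two are far apart when the prior is broad.

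### B. The limiting posterior

For $s\ge0$, let $\nu_s$ be the probability law on $(0,\infty)$ with density

$$
z(s)^{-1}\,y^{a-1}e^{\beta(s)y-sy^2},\tag{7}
$$

where $\beta(s)$ is chosen to make the mean equal to one. Its second moment $R(s)$ decreases continuously and strictly from $1+1/a$ to $1$ (Appendix A). Hence, for $\sigma_0^2<t<\sigma_{\rm free}^2$, there is a unique $\lambda>0$ such that

$$
\int Wr-\alpha=t,\qquad r(\theta)=R\big(\lambda W(\theta)\big).\tag{8}
$$

Finally, define

$$
\Sigma'[v]=\frac{d}{d\tau}\Sigma\big(fe^{\tau v},f^2r\,e^{2\tau v}\big)\Big|_{\tau=0},\qquad w=\frac{f/b}{\int f/b}.
$$

**Theorem 1.** *Use either convention. Let $\sigma_0^2<t<\sigma^2_{\rm free}$, and suppose that $N^{D/(D+1)}\ll B\le N^\gamma$ for some $\gamma<1$. For each Lipschitz $v$ and each $\epsilon>0$ there is $c>0$ such that the following holds with probability tending to one over the data and samples. Outside a set of $\hat p_t$-probability $e^{-cB^2/N}$,*

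$$
|\hat\sigma^2-t|\le\epsilon,\qquad
\bigg|\frac{\hat{\mathcal R}[v]}{B}-\lambda\Sigma'[v]-a\int v\,(w-1)\bigg|\le\epsilon.\tag{9}
$$

*Without a threshold, the second inequality holds with the term $\lambda\Sigma'[v]$ deleted. The binned true population $\varrho=Nf(\theta_k)$ has $\hat\sigma^2\to\sigma_0^2<t$ and $\hat{\mathcal R}[v]/B\to0$.*

The term containing $w$ is the ordinary pull of the prior toward its base. It vanishes if $b=f$, and it always vanishes for $v=1$. The term $\lambda\Sigma'[v]$ is due to the threshold. For one weakly modeled parameter, the lower condition on $B$ is just $B\gg\sqrt N$.

### C. Consequences

Take $v=1$ and use $\mu-\hat\mu=o(B)$, which follows from Lemma 1(i) below. This gives the effect on the rate.

**Corollary 1.** *In the rate-explicit convention, under the conditions of Theorem 1,*

$$
\mu=N-(\kappa+o(1))B,\qquad\kappa=2\lambda\,\alpha_{\rm inj}\Big(\int\eta f^2r-1\Big)>0,\tag{10}
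$$

*in $\hat p_t$-probability.*

Positivity follows from $r>1$ and $\int\eta f^2\ge1/\int\eta\ge1$.

The exact posterior of $\mu$ is ${\rm Gamma}(N,1)$, with width $\sqrt N$. The Monte Carlo posterior without a threshold reproduces it up to shifts of size $o(\sqrt N)$, by Proposition 1 and Lemma 1(i). Imposing the threshold moves it by $\kappa B/\sqrt N\to\infty$ standard deviations.

**An example.** Take $a=1$, $\alpha_{\rm PE}=0$, and constant $f$ and $\eta$. With $s=\lambda W$,

$$
\frac{t}{\sigma_0^2}=\frac{R(s)-\eta}{1-\eta},\qquad\kappa=2s\,[R(s)-\eta].
$$

At $s=1/\pi$ the law $\nu_s$ is half-normal, with $R=\pi/2$, so $\kappa=1-2\eta/\pi$. For small $\eta$, a threshold $\pi/2$ times the variance of the truth therefore loses *one event per bin*. At leading order, 100 bins and 1000 events give a 10% shortfall, or about three standard deviations.

**The error statistic does not reveal the effect.** Multiply $\alpha_{\rm PE}$, $\alpha_{\rm inj}$ and $t$ by a common small factor. The Cauchy–Schwarz bound of Ref. [1] makes $\hat E=O(t)$ as small as we please, while $\lambda\Sigma'$ and $\kappa$ are unchanged. This does not contradict Ref. [1], whose bound compares two posteriors restricted to the same region.

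**Marginalizing over the rate leaves a distortion of the shape.** In the rate-marginalized convention with $\alpha_{\rm PE}=0$,

$$
\Sigma'[v]=2\alpha_{\rm inj}\int\eta f\,v\,\Big(fr-\int\eta f^2r\Big).
$$

Suppose that $\eta$ is constant. If $y\sim\nu_{\lambda W}$, then $fy$ has density proportional to $x^{a-1}e^{\beta'x-\lambda\alpha_{\rm inj}\eta x^2}$. Its mean is $f$ and its size-biased mean is $fr$, and both increase strictly with $\beta'$. Thus $fr$ is an increasing function of $f$. The threshold pushes predicted counts down at peaks and up in troughs.

**Corollary 2.** *Replace the threshold by any tapers $T_N$ under which $\hat\sigma^2\to t\in(\sigma_0^2,\sigma_{\rm free}^2)$ in posterior probability. Then $\hat{\mathcal R}[v]/B$ has the same limit as in Eq. (9).*

The displacement is therefore the price of holding the variance at $t$, whatever the shape of the penalty.

### D. More bins than events

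When $B\gg N$, the likelihood can no longer keep the posterior near the truth. For this result we take the single-event integrals to be exact, so that $\alpha_{\rm PE}=0$, and we center the prior on the truth.

**Theorem 2.** *Use the rate-explicit convention with exact single-event integrals and $b=f$. Let $N\ll B\ll N^2/\ln N$ and $0<t<\sigma^2_{\rm free}$. Then*

$$
\frac{\varrho}{N}\to\sqrt{\frac{t}{\sigma_{\rm free}^2}}\;f
$$

*weakly, in $\hat p_t$-probability.*

For example, take $a=0.1$ and a true population that passes the threshold by a factor of two. The inferred rate then converges to less than half of its true value.

## V. Conclusion

A variance threshold bounds Monte Carlo error, but in a weak model it also acts as a prior worth a number of events proportional to the number of bins. Checking that the best-fitting smooth population passes the threshold is not enough. In our setting the bias persists until the threshold reaches $\sigma^2_{\rm free}$, so the sample budget should be set by the roughness that the prior allows.

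We suggest that rate-explicit analyses report Eq. (5) alongside $\hat E$. A large value shows that the threshold has displaced the rate. A small value does not rule out distortions of the shape.

Proposition 1 is exact and applies to every model. The two theorems are asymptotic and concern Dirichlet scatter. We have not determined the displacement for priors that correlate neighboring bins, or in the crossover regime $B\asymp N$.

## Appendix A: Uniform estimates

**The function $R$.** For $s>0$, the mean of the law in Eq. (7) increases from $0$ to $\infty$ as a function of $\beta$. So $\beta(s)$ exists and is smooth, and it extends continuously to $\beta(0)=-a$. Differentiating at fixed mean gives

$$R'(s)=-{\rm Var}(y^2)+{\rm Cov}(y,y^2)^2/{\rm Var}(y)<0 .$$

Among laws $\nu$ of mean one, $\nu_s$ minimizes ${\rm KL}(\nu|\nu_0)+s\int y^2d\nu$. Comparison with narrow laws around $1$ shows that $R(s)\to1$.

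**Notation.** Write $\varrho=Ng$, with $g=f(\theta_k)y_k$ in bin $k$. We regard $g$ and $y$ as step functions. Let $q_i=q_{d_i}$. Let $\hat q_i$ and $\hat\eta$ be the histograms of the PE samples and found injections, scaled so that their expectations are the bin averages $\bar q_i$ and $\bar\eta$. Up to a constant, $\ln\hat{\mathcal L}$ is

$$
\hat\ell(g)=\sum_i\ln\frac{\int\hat q_ig}{\int q_if}-N\Big(\int\hat\eta g-1\Big).
$$

Let $\ell$ be the same expression without hats. Put $\Delta_d(g)=\int q_d(g-f)/\int q_df$ and $\Delta_i=\Delta_{d_i}$. The assumptions of Theorem 1 imply

$$
\sqrt N+N/B+NB^{-1/D}=o(B),\qquad\epsilon_N\ln N\to0,\qquad\text{where }\epsilon_N=\sqrt{B\ln N/N}.\tag{A1}
$$

**Lemma 1.** *With probability tending to one, the following hold uniformly over step functions $g\ge0$ with $\frac12\le\int\eta g\le2$.*

*(i) We have $\hat q_i/\bar q_i=1+O(\epsilon_N)$ for all $i$, and $\hat\eta/\bar\eta=1+O(\sqrt{B\ln N}/N)$. In particular, $\hat\ell-\ell=o(N)$.*

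*(ii) Fix $L$. If $\int g^2\le L$ and $h$ is a step function with $|h|\le Lg$, then $\hat\ell-\ell$ and its derivative in the direction $h$ are both $o(B)$.*

*(iii) We have $\ell(g)=O_P(\sqrt N)-S(g)$, where $S(g)\asymp\sum_i\Delta_i^2$. Also, $N^{-1}\sum_i\Delta_i^2=\mathbb E_d\Delta_d^2+o(1)$.*

*Proof.* (i) The bin counts are binomial, with means at least $cN/B$ and $cN^2/B$ respectively. Apply Chernoff's inequality and a union bound. We can choose the constants so that the event $\mathcal E_i$ on which the bound holds for $\hat q_i$ has probability at least $1-N^{-10}$.

(ii) By (i), the injection terms are $O(\sqrt{B\ln N})$. For the PE terms, condition on the data, fix $g$ and $h$, and let

$$
X_i=\Big(\frac{\int\hat q_ih}{\int\hat q_ig}-\frac{\int q_ih}{\int q_ig}\Big)\mathbf 1_{\mathcal E_i}.
$$

These variables are independent and of size $O(\epsilon_N)$. The errors $\int(\hat q_i-q_i)g$ and $\int(\hat q_i-q_i)h$ have mean zero and variance $O(1/N)$. Expanding the ratio to second order shows that $X_i$ has mean and second moment $O(1/N)$. For fixed $\delta>0$, Bernstein's inequality then gives

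$$
\Pr\Big(\big|\textstyle\sum_iX_i\big|>\delta B\Big)\le2\exp\big[-c\min(B^2,B/\epsilon_N)\big].
$$

A net of pairs $(g,h)$ with mesh $N^{-2}$ in the supremum norm has $e^{O(B\ln N)}$ points, so a union bound over it succeeds by Eq. (A1). Each $X_i$ is uniformly Lipschitz in $(g,h)$, which extends the estimate off the net. The same argument applies to $\ln(\int\hat q_ig/\int q_ig)$.

(iii) Put $k_d=q_d/\int q_df$. Bayes' theorem gives $\mathbb E_dk_d(\theta)=\eta(\theta)$, and

$$
\ell(g)=\int\Big(\sum_ik_{d_i}-N\eta\Big)(g-f)-\sum_i\big[\Delta_i-\ln(1+\Delta_i)\big].
$$

A bounded family that is Lipschitz in a finite-dimensional index is Donsker [12, Example 19.7], so the first term is uniformly $O_P(\sqrt N)$. The numbers $1+\Delta_i$ are bounded above and away from zero, so the last sum is comparable to $\sum_i\Delta_i^2$. The $k_d$ lie in a compact set of continuous functions, on which the maps $k\mapsto(\int k(g-f))^2$ are bounded and equicontinuous. The law of large numbers is therefore uniform in $g$. ∎

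The same compactness gives uniform convergence of the other averages over events used below. From now on we work on the event that all these estimates hold.

## Appendix B: Proof of Theorem 1

Normalize the prior as the Dirichlet probability times $d\ln\mathcal A$. In the coordinates $y$, its density is

$$
\pi(y)=C_B\Big(\frac1B\sum_kw(\theta_k)y_k\Big)^{-aB}\prod_ky_k^{a-1},\qquad\ln C_B=O(B).\tag{B1}
$$

The *weight* of a set is its integral under $e^{\hat\ell}\pi$. A point is *allowed* if $\hat\sigma^2\le t$, and $Z_t$ is the weight of the allowed set. We write ${\rm dist}$ for the bounded-Lipschitz distance between densities.

### 1. Localization

Write $g=mg^0$ with $m=\int\hat\eta g$. Then

$$
\hat\ell(g)=\hat\ell(g^0)+N\phi(m),\qquad\phi(m)=\ln m-m+1.\tag{B2}
$$

By identifiability and weak compactness, $\mathbb E_d\Delta_d(g^0)^2$ is bounded away from zero whenever ${\rm dist}(g^0,f)$ is. Lemma 1(i) and (iii) then show that $\{{\rm dist}(g,f)>\delta\}$ has weight at most $e^{-c(\delta)N}$.

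Choose $\delta_N\to0$ slowly enough that $\{{\rm dist}(g,f)>\delta_N\}$ has weight at most $e^{-\sqrt{NB}}$. Call the remaining points *near*. At near points, $\int q_ig/\int q_if\to1$ uniformly in $i$, and $\int\eta g\to1$. Equation (1) and Lemma 1(i) give, in either convention,

$$
\hat\sigma^2=(1+o(1))\int Wy^2-\alpha+o(1).\tag{B3}
$$

Since $W$ is bounded away from zero, $\int g^2$ is bounded at near allowed points. Lemma 1(ii) therefore applies there.

### 2. Comparison with independent bins

For $\lambda'$ close to $\lambda$, let $Q_{\lambda'}$ be the law under which the $y_k$ are independent with $y_k\sim\nu_{\lambda'W(\theta_k)}$. Dividing Eq. (B1) by this density gives, at near points with bounded $\int y^2$,

$$
\frac{d\pi}{dQ_{\lambda'}}=C_B\exp\Big\{B\Big[F(\lambda')+\lambda'\int Wy^2\Big]+o(B)\Big\}.\tag{B4}
$$

Here $F(\lambda')=\int[\ln z(\lambda'W)-\beta(\lambda'W)]$ is continuous. Nearness was used to replace the terms linear in $y$ by their values at $y=1$.

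At near allowed points, Lemma 1 gives $\hat\ell\le o(B)$, and Eq. (B3) gives $\int Wy^2\le t+\alpha+o(1)$. Hence, on that set,

$$
e^{\hat\ell}\pi\le C_B\,e^{B[F(\lambda)+\lambda(t+\alpha)]+o(B)}\,Q_\lambda.\tag{B5}
$$

For a matching lower bound on $Z_t$, fix $\lambda'>\lambda$. Under $Q_{\lambda'}$, the law of large numbers gives $g\to f$ weakly and $\int Wy^2\to\int WR(\lambda'W)<t+\alpha$. Taking $\delta_N$ to decrease slowly enough, a draw is therefore near and allowed with probability tending to one.

Moreover, the $Q_{\lambda'}$-mean of $\sum_i\Delta_i^2$ is $O(N/B+NB^{-2/D})=o(B)$. So $\hat\ell\ge-o(B)$ for most draws, by Lemma 1. Integrating Eq. (B4) over these draws and letting $\lambda'\downarrow\lambda$ gives

$$
Z_t\ge C_B\,e^{B[F(\lambda)+\lambda(t+\alpha)]-o(B)}\ge e^{-O(B)}.\tag{B6}
$$

Thus $\hat p_t\le e^{o(B)}Q_\lambda$ at near points, and the other points have posterior probability at most $e^{-\sqrt{NB}/2}$. In particular, *any set of $Q_\lambda$-probability at most $e^{-cB}$ has $\hat p_t$-probability at most $e^{-cB/2}$* for large $N$.

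### 3. Two flows

For a vector field $\Xi$ on the $y_k$, write

$${\rm Div}\,\Xi=\frac{\nabla\cdot(e^{\hat\ell}\pi\,\Xi)}{e^{\hat\ell}\pi}.$$

By Liouville's formula, this is the logarithmic growth rate of the weight of a small set carried by the flow.

The first flow is the *dilation* $\dot y_k=v(\theta_k)y_k$. For the second, split the bins into adjacent pairs, with values $(y,y')$. The *exchange* flow is

$$
\dot y=-\dot y'=\frac{yy'(y-y')}{(y+y')^2}.
$$

Both flows satisfy $|\dot y_k|\le Cy_k$, so they exist for all time.

The exchange preserves $y+y'$ and moves $x=y/(y+y')$ at speed $x(1-x)(2x-1)$. Let $G$ be its divergence relative to the density $(yy')^{a-1}$, and let $H$ be its rate of change of $y^2+y'^2$. Then

$$
G=2x(1-x)-a(2x-1)^2,\qquad H=2yy'(2x-1)^2.
$$

Integrate by parts in $x$ under $\nu_s\otimes\nu_s$. The boundary terms contain $[x(1-x)]^a$ and vanish, leaving the virial identity

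$$
\mathbb E_sG=s\,\mathbb E_sH.\tag{B7}
$$

Put $\Gamma=\frac12\int W\,\mathbb E_{\lambda W}H\,d\theta>0$. Call a near point $\zeta$-*typical* if

$$
{\rm dist}(y^2,r)\le\zeta,\qquad
\Big|\frac1B\sum_{\rm pairs}WH-\Gamma\Big|\le\zeta,\qquad
\Big|\frac1B\sum_{\rm pairs}G-\lambda\Gamma\Big|\le\zeta .
$$

Under $Q_\lambda$ the pairs are independent, and $y^2$, $G$ and $H$ have uniformly exponential tails. The means of these averages converge to the stated values, by Eq. (B7) for the last one. Bernstein's inequality, with a finite net of Lipschitz functions for the first condition, bounds the probability of failure by $e^{-cB}$. By Step 2, atypical points have $\hat p_t$-probability at most $e^{-c'B}$. Equations (8) and (B3) now give the first claim in Eq. (9).

At a typical point, up to errors $O(\zeta)+o(1)$, the flows act as follows.

| Flow | $d\hat\sigma^2/d\tau$ | ${\rm Div}/B$ |
|---|---|---|
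| Dilation | $\Sigma'[v]$ | $\hat{\mathcal R}[v]/B-a\int v(w-1)$ |
| Exchange | $\Gamma$ | $\lambda\Gamma$ |

For the dilation, the first entry follows by differentiating Eq. (1) and using the weak closeness of $g$ to $f$ and of $g^2$ to $f^2r$. The second follows from Eqs. (2) and (B1).

For the exchange, every linear functional $\int\psi g$ with Lipschitz $\psi$ changes at rate $O(B^{-1/D})$. So $\ell$ changes at rate $O(NB^{-1/D})=o(B)$, and by Lemma 1(ii) the same is true of $\hat\ell$. The normalizing sum in Eq. (B1) also contributes $o(B)$. This leaves ${\rm Div}=\sum_{\rm pairs}G+o(B)$. In Eq. (1), the linear functionals $\int\hat q_ig$ and $\int\hat\eta g$ change at rate $o(1)$ by Lemma 1(i). The quadratic functionals contribute $B^{-1}\sum_{\rm pairs}WH+o(1)$.

### 4. Balance

Let $\mathcal R_*=\lambda\Sigma'[v]+a\int v(w-1)$ and fix $\epsilon>0$. Let $\Xi$ be the dilation minus $\chi$ times the exchange, where $\chi=(\Sigma'[v]+\epsilon/\lambda)/\Gamma$. For small $\zeta$ and large $N$, the table gives, at $2\zeta$-typical points,

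$$
\frac{d\hat\sigma^2}{d\tau}<0,\qquad\frac{{\rm Div}\,\Xi}{B}\ge\frac{\hat{\mathcal R}[v]}{B}-\mathcal R_*-2\epsilon.\tag{B8}
$$

Let $A$ be the set of allowed $\zeta$-typical points with $\hat{\mathcal R}[v]/B\ge\mathcal R_*+4\epsilon$. Since $|\dot g|\le Cg$, Eq. (2) gives $|d\hat{\mathcal R}[v]/d\tau|\le C_1N$.

Run the flow for the time $\tau_N=\epsilon B/(C_1N)$, which tends to zero. Each $y_k$ changes by a factor $1+o(1)$, so Eq. (B8) holds along every trajectory starting in $A$. These trajectories remain allowed, and ${\rm Div}\,\Xi\ge\epsilon B$ along them.

The image of $A$ therefore has at least $e^{\epsilon B\tau_N}$ times the weight of $A$. It also has weight at most $Z_t$. Hence

$$
\hat p_t(A)\le e^{-\epsilon^2B^2/(C_1N)}.
$$

Replacing $v$ by $-v$ bounds the opposite deviation. Since $B^2/N=o(B)$, the atypical points are absorbed into this bound, which proves Eq. (9).

Without a threshold, the posterior is still concentrated on near points, because $Z_\infty\ge Z_t$. There is no boundary, so the same argument works with the dilation alone. Its divergence formula requires only nearness.

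At $y=1$, Eq. (B3) gives $\hat\sigma^2\to\sigma_0^2$. Lemma 1(ii) and the identity $\mathbb E_dk_d=\eta$ give $\hat{\mathcal R}[v]=O_P(\sqrt N)+O(NB^{-1/D})+o(B)=o(B)$. ∎

## Appendix C: Tapers and large numbers of bins

*Proof of Corollary 2.* A taper is a mixture of hard thresholds $t'\in[0,\infty]$, so the tapered posterior is a mixture of the $\hat p_{t'}$. Fix a small $\epsilon>0$.

Components with $t'<t-\epsilon$ have vanishing total weight, because $\hat\sigma^2\to t$. Components with $t'>t+\epsilon$ give the event $\{\hat\sigma^2\le t+\epsilon/2\}$ probability at most $Z_{t+\epsilon/2}/Z_{t+\epsilon}$. This ratio tends to zero by Theorem 1 at threshold $t+\epsilon$, so their total weight also vanishes.

The mixture therefore concentrates on $t'=t+o(1)$. Appendix B applies uniformly to such thresholds, because their values enter only through Eqs. (B5) and (B6). ∎

*Proof of Theorem 2.* The bound on $\hat\eta$ in Lemma 1(i) and all of Lemma 1(iii) remain valid. Under the prior, $g^0\propto f(\theta_k)Y_k$, with independent $Y_k\sim\nu_0$. We have $\hat\sigma^2=m^2V$, where

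$$
V=(\alpha_{\rm inj}+o(1))\Big(\int\hat\eta\,(g^0)^2-1\Big).
$$

In prior probability, $g^0\to f$ weakly and $V\to\sigma^2_{\rm free}$. The events $\{{\rm dist}(g^0,f)>\epsilon\}$ and $\{V<\sigma^2_{\rm free}-\epsilon\}$ have prior probability at most $e^{-cB}$. This follows from Chernoff bounds for weighted sums of the $Y_k$ and for the lower tail of weighted sums of the $Y_k^2$.

By Lemma 1, $\hat\ell(g^0)\le o(N)$ always, and $\hat\ell(g^0)\ge-o(N)$ when $g^0\to f$. Put $m_*=\sqrt{t/\sigma^2_{\rm free}}<1$. Integrating Eq. (B2) over $m$ just below $m_*$ gives $Z_t\ge e^{N\phi(m_*)-o(N)}$.

Since $B\gg N$, the two exceptional events have negligible posterior probability. Outside them, for arbitrarily small $\epsilon$, the threshold forces $m\le m_*+O(\epsilon)$. The region $m<m_*-\epsilon$ has weight at most $e^{N\phi(m_*-\epsilon)+o(N)}$, which is negligible because $\phi$ increases on $(0,1)$. Hence $m\to m_*$ and $g\to m_*f$. ∎
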